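# Model-free predictive inference for arbitrary events, and why belief functions are not enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free generalized fiducial (GF) inference aims to carry the finite-sample guarantees of conformal prediction (CP) from prediction sets over to arbitrary events. In this paper it is shown that coherence, finite-sample validity for every event, and nearly root-$n$ consistency can be had together, on arbitrary covariate and response spaces. Any working model is converted into a credal set whose upper probability of each event yields an e-value under exchangeability alone. If the model has bounded likelihood ratios, the lower and upper probabilities of each event miss its true conditional probability by at most a multiple of the model's error plus $\sqrt{\log n/n}$.

It is then proved that belief functions, and more generally 2-monotone lower probabilities, cannot do the same, even when designed with knowledge of the true law. In a smooth $d$-dimensional model their optimal error is of exact order $n^{-2/(d+4)}$. At one fixed law they need $\exp(c\varepsilon^{-1/3})$ observations to reach error $\varepsilon$, whereas the credal set needs $O(\varepsilon^{-2}\log(1/\varepsilon))$. The limitation applies to the random set calculus shared by GF inference, nonparametric predictive inference (NPI), and inferential models (IMs).

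## 1 Introduction

A prediction is often consulted about a question that its author did not anticipate. One user asks whether a response will exceed a threshold, and another asks whether several measurements will fall jointly in some dangerous region. A Bayesian predictive distribution answers all such questions coherently, but its answers carry no frequency guarantee when the model is wrong. CP has a guarantee under exchangeability alone (Vovk et al., 2005), but the guarantee concerns its own prediction sets.

Williams (2023) set out to close this gap by treating the rank of a nonconformity score as a GF association (Hannig et al., 2016). Two belief functions result. The one with nested focal sets is the IM of Cella and Martin (2022a), which is type 2 valid but not consistent. The one with disjoint focal sets extends NPI (Augustin and Coolen, 2004). It is root-$n$ consistent on half-lines when the data are real and serve as their own scores, but it is not type 2 valid. The question behind that work therefore remains. Can one coherent assignment of lower and upper probabilities be valid for every event, and also approach the true conditional probability of every event as quickly as a good model allows?

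In this paper the question is answered in both directions. Validity is required in the e-value sense, for each event fixed in advance.

1. **It can be done.** A credal set is constructed that is valid at every sample size, whatever the working model (Theorem 5). Its error is of order $\sqrt{\log n/n}$ when the model is correct and has bounded likelihood ratios (Theorem 6). For continuous responses this is optimal up to the logarithm (Proposition 9).
2. **It cannot be done with belief functions.** At every law with a continuous response, a valid belief function obeys the bias–variance constraint of a local average (Theorem 12 and Corollary 14). Its error can be as large as $(\log n)^{-3}$ at a law where the credal set attains $\sqrt{\log n/n}$ (Theorem 15).

The explanation is geometric. To avoid local averaging, a valid credal set must have a large diameter in total variation. To be accurate, it must be narrow on each fixed event. A general set of measures can have both properties. For a belief function, however, the width on a randomly chosen event averages at least half of the diameter.

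Three lines of earlier work are closest. First, Cella and Martin (2022a,b) define validity event by event, argue that it requires imprecision, and attain it with possibility measures. The validity used here is stronger than their event-wise notion and follows the e-value approach of Grünwald (2024). Walley (1991) advocates general credal sets on grounds of expressiveness. The present results give a reason in terms of sample size.

Second, conformal predictive distributions can be universally consistent in the weak topology (Vovk, 2022), with a guarantee on the probability integral transform of a real response. Stronger calibration is obtained from binning or order constraints (Vovk et al., 2005; Allen et al., 2025). A single event can be calibrated by the Venn–Abers method (Vovk and Petej, 2014), but separate applications to different events need not cohere. For finitely many labels, Gopalan et al. (2024) approximately calibrate all events at a cost polynomial in the number of labels. Theorems 5 and 6 need no binning, ordering, or finiteness of the response space.

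Third, distribution-free confidence statements about conditional probabilities are known to be hard (Barber, 2020; Gupta et al., 2020). Barber's resampling device is used below. The obstruction found here is of a different kind, since it disappears when belief functions are replaced by general credal sets.

Section 2 defines validity and accuracy. The credal set is constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 compares the two in explicit models and draws a consequence for pignistic transformations. Section 6 concludes, and the proof of Theorem 6 is in the Appendix.

## 2 Validity and accuracy for arbitrary events

Let $Z_i=(X_i,Y_i)$ take values in a product $\mathbb X\times\mathbb Y$ of standard Borel spaces. Write $N=n+1$ and $(X,Y)=Z_N$. A *predictor* assigns to $(Z_1,\dots,Z_n,X)$ a nonempty set $\mathscr C$ of probability measures on $\mathbb Y$, called its credal set. For an event or a bounded measurable function $g$, put
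$$
\overline\Pi(g)=\sup_{Q\in\mathscr C}Q(g),\qquad \underline\Pi(g)=\inf_{Q\in\mathscr C}Q(g).
$$
Such envelopes are coherent (Walley, 1991). It is assumed throughout that they are universally measurable in the data, and that $\mathscr C$ admits a universally measurable selection. A selection is called a *pignistic transformation*. By convention $0/0=0$.

**Definition 1.** A predictor is *e-valid* if, for every event $B$ and every law of iid data,
$$
E\left[\frac{1\{Y\in B\}}{\overline\Pi(B)}\right]\le 1. \tag{1}
$$

Thus a bettor who spends one unit on tickets for $B$, at the quoted upper price, cannot expect to profit. The true conditional probability has this property. Markov's inequality turns (1) into
$$
P\{\overline\Pi(B)\le\alpha,\ Y\in B\}\le\alpha\qquad\text{for all }\alpha, \tag{2}
$$
which is validity in the sense of Cella and Martin (2022b, Definition 1). In fact, the ratio in (1) equals $\sup_{\alpha>0}\alpha^{-1}1\{\overline\Pi(B)\le\alpha,\ Y\in B\}$, so (1) is the version of (2) that permits a data-driven level.

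In the other direction, e-validity is weaker than calibration. If some random variable $p\le\overline\Pi(B)$ satisfies $P(Y\in B\mid p)\le p$, as for a Venn predictor, then (1) follows by conditioning on $p$. The lower bounds below therefore also cover predictors that are calibrated for every event.

**Definition 2.** The *error* of a predictor at a law $P$ is
$$
\mathrm{err}=\sup_B\ E\sup_{Q\in\mathscr C}\big|Q(B)-P(B\mid X)\big|,
$$
where $Z_1,\dots,Z_N$ are iid from $P$ and $B$ ranges over all events.

Validity is demanded under all laws, while error is evaluated at one law, to which the predictor may be tailored.

Type 2 validity in Williams (2023) places "for some $B$" inside the probability in (2). That requirement is incompatible with small error. If $P(B\mid X)=1/2$, it forces $\max\{\overline\Pi(B),\overline\Pi(B^c)\}>3/4$ with probability at least $1/4$, so $\mathrm{err}\ge1/16$. This is why events are fixed in advance here.

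## 3 Constructing a valid credal set from a working model

### 3.1 Reweighted importance sampling

Fix $\tau\in(0,1]$ and a working model $\widehat P(dy\mid x)=r(x,y)\lambda(dy)$ with a positive measurable density $r$. The model may have been fitted on independent data, in which case all statements are conditional on those data.

For a list $z_1,\dots,z_N$ and weights $\phi\in(0,\infty)^N$, define
$$
w_j(x)=\frac{\phi_j\,r(x,y_j)}{\sum_{i=1}^N\phi_i\,r(x_i,y_j)},\qquad s(x)=\sum_{j=1}^Nw_j(x),\qquad p_j(x)=\frac{w_j(x)}{s(x)}.
$$
The $w_j$ are multiple importance sampling weights (Veach and Guibas, 1995). They estimate the law of the response at $x$ from the subpopulation described by $\phi$. Since $\sum_i\phi_iw_j(x_i)=\phi_j$, summing over $j$ shows that
$$
D:=\sum_i\phi_i\{s(x_i)-1\}_+=\sum_i\phi_i\{1-s(x_i)\}_+ .
$$
The weights are turned into probabilities by moving excess mass to where it is missing, as in the rounding of transport plans (Altschuler et al., 2017). Put
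$$
\pi_j=\frac1D\sum_i\phi_i\{s(x_i)-1\}_+\,p_j(x_i)
$$
if $D>0$, put $\pi_j=N^{-1}\sum_ip_j(x_i)$ otherwise, and let
$$
q_j(x)=\min\{s(x),1\}\,p_j(x)+\{1-s(x)\}_+\,\pi_j. \tag{3}
$$
Then $q(x)$ is a probability vector. Because $q_j=w_j-(s-1)_+p_j+(1-s)_+\pi_j$, it satisfies the balance identity
$$
\sum_{i=1}^N\phi_i\,q_j(x_i)=\phi_j,\qquad j=1,\dots,N. \tag{4}
$$

The bettor in (1) buys a number of tickets inversely proportional to the price. The relevant weights are therefore reciprocals of the prices that they themselves produce.

**Definition 3.** The vector $\phi$ is *self-consistent* if, for some $v\in[\tau,1]^N$,
$$
\phi_i=\frac1{u(x_i)}\quad(i=1,\dots,N),\qquad\text{where }u(x)=\sum_jq_j(x)v_j. \tag{5}
$$

Fixed points of this kind are familiar from deterministic calibration (Kakade and Foster, 2008).

**Lemma 4.** *For every list and every $v\in[\tau,1]^N$, equation (5) has a solution.*

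**Proof.** The map $\phi\mapsto(1/u(x_i))_i$ sends $[1,1/\tau]^N$ into itself. It is continuous where $D>0$. Where $D=0$, every $s(x_i)$ equals 1, so the second term of (3) tends to zero at each $x_i$ and continuity holds there too. Brouwer's theorem applies. ∎

Given $z_1,\dots,z_n$ and $x_N$, let $\mathscr C_\tau$ consist of all measures
$$
(1-\tau)\sum_{j=1}^Nq_j(x_N)\,\delta_{y_j}+\tau G. \tag{6}
$$
Here $y_N$ ranges over $\mathbb Y$, $\phi$ ranges over the self-consistent vectors of the completed list, and $G$ ranges over all probability measures on $\mathbb Y$. Trying every value of the missing response is the usual conformal device; see Allen et al. (2025) for a general formulation. Since (5) is a Borel condition, the required measurability follows from the standard projection and selection theorems (Bertsekas and Shreve, 1978, Chapter 7).

If the working model ignores $x$, then (5) forces $q_j=1/(n+1)$. These are the masses of the model-free GF distribution, here placed on the responses themselves.

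### 3.2 Finite-sample validity

Let $\overline\Pi_{-i}$ be the upper envelope of $\mathscr C_\tau$ computed from $(z_j)_{j\ne i}$ at the covariate $x_i$.

**Theorem 5.** *For every working model, every list $z_1,\dots,z_N$, and every bounded measurable $g\ge0$,*
$$
\frac1N\sum_{i=1}^N\frac{g(y_i)}{\overline\Pi_{-i}(g)}\le1. \tag{7}
$$
*Hence $E\{g(Y)/\overline\Pi(g)\}\le1$ whenever $Z_1,\dots,Z_N$ are exchangeable. In particular, $\mathscr C_\tau$ is e-valid.*

**Proof.** The case $g=0$ is trivial, so assume $\sup g=1$. Put $v_j=(1-\tau)g(y_j)+\tau\ge g(y_j)$, and take $\phi$ from Lemma 4. The construction commutes with permutations of the list. The same $\phi$, with the candidate response $y_i$, is therefore available in the credal set that defines $\overline\Pi_{-i}$. Taking the supremum over $G$ gives $\overline\Pi_{-i}(g)\ge u(x_i)$. By (4) and (5),
$$
\sum_j\frac{g(y_j)}{\overline\Pi_{-j}(g)}\le\sum_j\phi_jv_j=\sum_i\phi_i\sum_jq_j(x_i)v_j=\sum_i\phi_iu(x_i)=N.
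$$
Under exchangeability, all $N$ terms in (7) have the same expectation. ∎

Inequality (7) is deterministic. It therefore holds in a leave-one-out audit even if the event or loss is chosen after all of the data have been seen.

### 3.3 Consistency

The set $\mathscr C_\tau$ contains a measure tailored to every subset of the observed responses. The next result shows that all of these measures nevertheless agree on any fixed event when the working model is good. Put
$$
\kappa=\sup_{x,x',y}\frac{r(x,y)}{r(x',y)},\qquad \eta=E\sup_B\big|\widehat P(B\mid X)-P(B\mid X)\big|.
$$

**Theorem 6.** *There is an absolute constant $C$ such that, for every law $P$ and every working model with $\kappa<\infty$, the predictor $\mathscr C_\tau$ satisfies*
$$
\mathrm{err}\le\tau+5\min\{\kappa^2,\tau^{-1}\}\,\eta+C\kappa^C\left(\sqrt{\frac{\log N}{n}}+\frac1{n\tau}\right).
$$

**Proof.** See the Appendix. The argument shows that every self-consistent $\phi$ is close to a Lipschitz function of two nonnegative combinations of the functions $r(\cdot,Y_j)$. Importance sampling is uniformly accurate over that class. ∎

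**Corollary 7.** *The following hold with absolute constants $C,c>0$.*

*(i) With $\tau=n^{-1/2}$, one has $\mathrm{err}\le C\kappa^C\{\eta+\sqrt{\log N/n}\}$.*

*(ii) Suppose $P$ has a density $\rho$ with respect to the product $\mu\otimes\nu$ of its marginals, and $\chi:=\iint\rho^2\,d\mu\,d\nu<\infty$. Then some working model and some $\tau$ give $\mathrm{err}\le C\chi\,n^{-c}$.*

**Proof.** Part (i) is immediate. For (ii), let $M\ge1$, $\lambda=\nu$, and
$$
r(x,y)=(1-1/M)\min\{\rho(x,y),M\}+t(x),
$$
where $t(x)\in[1/M,1]$ makes $r(x,\cdot)$ a density. Then $\kappa\le M^2$ and $\eta\le Et(X)\le(1+\chi)/M\le2\chi/M$. Take $\tau=M^{-1/2}$, with $M$ a sufficiently small fixed power of $n$. ∎

Part (i) covers softmax models with bounded logits, and location models with a bounded regression function and logistic, Laplace, or Student errors. Part (ii) also covers Gaussian errors. Neither bound involves the dimension of $\mathbb X$ or $\mathbb Y$ except through $\kappa$, $\eta$, or $\chi$.

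## 4 Characterizing the imprecision that validity requires

In this section $\mathscr C$ is an arbitrary predictor, and its error is evaluated at a law of the following kind.

**Assumption 1.** The conditional law $P(\cdot\mid X)$ almost surely has no atoms.

Fix increasing finite algebras $\mathcal A_k$ that generate the $\sigma$-field of $\mathbb Y$. Their atoms, called cells, eventually separate any two points. Let $R_k$ be a uniformly random member of $\mathcal A_k$, independent of the data, and let $E_R$ denote expectation over $R_k$ alone.

**Lemma 8.** *Under Assumption 1, there is a random variable $V$ with $EV\le\sqrt8\,\mathrm{err}$ such that, almost surely,*
$$
\Big(\sum_yQ(\{y\})^2\Big)^{1/2}\le V\qquad\text{for all }Q\in\mathscr C.
$$

**Proof.** Put $V_k=\sqrt8\,E_R\sup_{Q\in\mathscr C}|Q(R_k)-P(R_k\mid X)|$ and $V=\liminf_kV_k$. Fatou's lemma bounds $EV$. For fixed $Q$,
$$
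Q(R_k)-P(R_k\mid X)=\tfrac12\sum_A\sigma_A\{Q(A)-P(A\mid X)\},
$$
where the sum is over cells and the $\sigma_A$ are independent fair signs. Khintchine's inequality $E|\sum_A\sigma_Aa_A|\ge\|a\|_2/\sqrt2$ (Szarek, 1976) gives $V_k^2\ge\sum_A\{Q(A)-P(A\mid X)\}^2$. The cells containing any finitely many given points are eventually distinct, and on the cell containing $y$ the difference tends to $Q(\{y\})$. ∎

A first consequence is that Corollary 7 has the right rate up to the logarithm, and that a polynomial dependence on $\chi$ cannot be avoided.

**Proposition 9.** *Under Assumption 1, every e-valid predictor has $\mathrm{err}\ge(8N)^{-1/2}$. If $X$ is uniform on $\{1,\dots,m\}$ and $Y\in[1,m+1)$ is conditionally uniform on $[X,X+1)$, then $\chi=m$ and $\mathrm{err}\ge(1-n/m)/5$.*

**Proof.** Apply (1) to the empirical law of any list $z_1,\dots,z_N$, with $B=\{y_1,\dots,y_N\}$. Since $\overline\Pi\le1$, this forces $\overline\Pi(B)=1$ at every sample of positive probability. Hence $\overline\Pi(\{Y_1,\dots,Y_N\})=1$ always. It follows that $V\ge N^{-1/2}$, which proves the first claim.

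For the second, let $J=\mathbb Y\setminus[X,X+1)$, and let $A$ be an independent, uniformly random union of the $m$ unit intervals. For every $Q$, the average of $Q(A)1\{A\subseteq J\}$ over $A$ is $Q(J)/4$. Since $P(A\mid X)=0$ when $A\subseteq J$, this gives $E\overline\Pi(J)\le4\,\mathrm{err}$.

Let $A'$ consist of the points whose fractional part lies in the same dyadic interval of length $2^{-k}$ as that of $Y$. This set is independent of $(Z_1,\dots,Z_n,X)$, so $E\overline\Pi(A')\le\mathrm{err}+2^{-k}$. With probability at least $1-n/m$, all $N$ responses lie in $J\cup A'$, and then $\overline\Pi(J)+\overline\Pi(A')\ge1$. Take expectations and let $k\to\infty$. ∎

### 4.1 Credal sets of small diameter are local averages

Define the width on an event and the total variation diameter by
$$
\omega(B)=\overline\Pi(B)-\underline\Pi(B),\qquad \epsilon=\sup_B\omega(B)=\lim_k\max_{B\in\mathcal A_k}\omega(B).
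$$
The last equality holds because total variation can be computed on a generating algebra. Put
$$
\Delta=\mathrm{err}+E\epsilon.
$$
Fix a pignistic transformation $Q$. Write $\theta_j=Q(\{Y_j\})$ for $j\le n$, and $S=\sum_{j\le n}\theta_j$. Under Assumption 1 the responses are almost surely distinct, so $S\le1$.

The key point is that a continuous response can carry hidden information about its covariate. Validity for all events in $\mathbb Y$ therefore constrains the predictor on functions of both variables.

**Lemma 10.** *Let the predictor be e-valid and let Assumption 1 hold. Let $g:\mathbb X\times\mathbb Y\to[0,1]$ be measurable, with $\bar g(x)=E\{g(X,Y)\mid X=x\}$ bounded away from zero. Then*
$$
E\left[\frac{\sum_{j\le n}\theta_j\,g(Z_j)+\epsilon}{\bar g(X)}\right]\ge1. \tag{8}
$$

**Proof.** Extend the sample to $M\ge N$ iid pairs $(Z_i,\xi_i)$, where $\xi_i$ given $Z_i$ is Bernoulli with mean $g(Z_i)$. Let $B_k$ be the union of the cells of $\mathcal A_k$ that contain some $Y_i$ with $\xi_i=1$.

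Condition on all of the $\xi_i$ and on the cells containing the $Y_i$. Then $B_k$ is fixed, and the $Z_i$ are independent with some laws $P_i$. An iid sample from $M^{-1}\sum_iP_i$ can be drawn by first choosing indices uniformly. When these indices are distinct, the sample has the conditional law of the corresponding $Z_i$.

Apply (1) to this mixture and to $B_k$, and discard the samples with a repeated index. Removing the conditioning and using the symmetry of $B_k$ in the $M$ pairs gives
$$
\frac{M(M-1)\cdots(M-N+1)}{M^N}\ E\left[\frac{\xi_N}{Q(B_k)+\epsilon}\right]\le1.
$$
Here the bounds $\overline\Pi\le Q+\epsilon$ and $1\{Y_N\in B_k\}\ge\xi_N$ have been used.

As $k\to\infty$, the set $B_k$ decreases to $\{Y_i:\xi_i=1\}$. For $i\ge N$, the law of $Y_i$ given $(Z_1,\dots,Z_n,X)$ has no atoms, so $Q(\{Y_i\})=0$ almost surely. Hence $Q(B_k)$ decreases to $\sum_{j\le n}\theta_j\xi_j$. Monotone convergence, followed by $M\to\infty$, yields
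$$
E\left[\frac{\xi_N}{\sum_{j\le n}\theta_j\xi_j+\epsilon}\right]\le1.
$$
Given the $Z_i$, the $\xi_i$ are independent, so Jensen's inequality allows each $\xi_i$ to be replaced by $g(Z_i)$. The denominator then does not involve $Y$, so the numerator can be replaced by $\bar g(X)$. Finally, use $1/t\ge2-t$. ∎

The laws used in this proof are absolutely continuous with respect to $P$. For a real response, the events can be taken to be finite unions of intervals.

**Lemma 11.** *Under the same conditions, $ES\ge1-\Delta$ and, for every event $B$,*
$$
E\sum_{j\le n}\theta_j\{P(B\mid X_j)-P(B\mid X)\}^2\le14\Delta.
$$

**Proof.** The first claim follows from (8) with $g=1$. For the second, write $f(x)=P(B\mid x)$ and $F=f(X)$, and put
$$
d_1=\sum_j\theta_j\{f(X_j)-F\},\quad d_2=\sum_j\theta_j\{f(X_j)-F\}^2,\quad d_3=\sum_j\theta_j\{1_B(Y_j)-F\}.
$$
Consider three functions with values in $[0,3]$:
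$$
g_0=\{1+f(x)\}\{2-f(x)\},\quad g_1=1-f(x)+2\cdot1_B(y),\quad g_2=2+f(x)-2\cdot1_B(y).
$$
Their conditional means at $X$ are $H:=(1+F)(2-F)$, $1+F$, and $2-F$. Direct expansion gives
$$
\begin{aligned}
\textstyle\sum_j\theta_jg_0(Z_j)&=SH+(1-2F)d_1-d_2,\\
\textstyle\sum_j\theta_jg_1(Z_j)&=S(1+F)-d_1+2d_3,\\
\textstyle\sum_j\theta_jg_2(Z_j)&=S(2-F)+d_1-2d_3.
\end{aligned}
$$
Apply (8) to $g_0/3$, $g_1/3$, and $g_2/3$, and add. The terms in $d_1$ cancel, because
$$
\frac1{1+F}-\frac1{2-F}=\frac{1-2F}H.
$$
Since $2\le H\le9/4$, what remains is
$$
3\le E\left[3S+\frac{-d_2+2(1-2F)d_3+12\epsilon}{H}\right]\le E\left[3S-\tfrac49d_2+|d_3|+6\epsilon\right].
$$
The measure $Q$ has mass $1-S$ off the observed responses, so $|d_3|\le|Q(B)-F|+1-S$. As $S\le1$, it follows that $\frac49Ed_2\le\mathrm{err}+6E\epsilon\le6\Delta$. ∎

Thus, when $\Delta$ is small, $Q$ sits mostly on responses whose covariates resemble $X$. By Lemma 8 it must also be spread over many of them. To express the conflict, take any events $B_1,\dots,B_m$ and define
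$$
\varrho^2(x,x')=\frac1m\sum_{l=1}^m\{P(B_l\mid x)-P(B_l\mid x')\}^2,\qquad \beta(t)=P\{\varrho^2(X_1,X_2)\le t\}.
$$

**Theorem 12.** *Under Assumption 1, every e-valid predictor satisfies*
$$
n\,\Delta^2\,\beta(56\Delta)\ge\frac1{144}.
$$

**Proof.** Proposition 9 gives $\Delta>0$. If $\Delta>1/4$, the claim holds because $\varrho\le1$. Otherwise, let $I=\{j\le n:\varrho^2(X_j,X)\le56\Delta\}$ and $S'=\sum_{j\in I}\theta_j$. Averaging Lemma 11 over the $B_l$ gives $E(S-S')\le1/4$, so $ES'\ge1/2$.

By Lemma 8, $S'\le\min\{1,|I|^{1/2}V\}\le(|I|^{1/2}V)^{1/2}$. The Cauchy–Schwarz and Jensen inequalities now give
$$
\tfrac14\le(ES')^2\le E|I|^{1/2}\cdot EV\le\{n\beta(56\Delta)\}^{1/2}\cdot3\Delta.
$$
∎

### 4.2 Connection to GF inference, NPI, and inferential models

The lower probability $\underline\Pi$ is *2-monotone* if its conjugate is submodular:
$$
\overline\Pi(A\cup B)+\overline\Pi(A\cap B)\le\overline\Pi(A)+\overline\Pi(B).
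$$
Every belief function has this property (Shafer, 1976). This includes both constructions of Williams (2023), the NPI lower probability, and all necessity measures. For such predictors the diameter is controlled by the error. The proof is the random set bound of Feige et al. (2011) for symmetric submodular functions.

**Lemma 13.** *If $\underline\Pi$ is almost surely 2-monotone, then $E\epsilon\le4\,\mathrm{err}$.*

**Proof.** The width $\omega(B)=\overline\Pi(B)+\overline\Pi(B^c)-1$ is submodular and invariant under complements, and $\omega(\mathbb Y)=0$. For $B\in\mathcal A_k$ and $R=R_k$,
$$
\omega(R)+\omega(R\triangle B)\ge\omega(R\cup B)+\omega(R\setminus B)=\omega(R\cup B)+\omega(R^c\cup B)\ge\omega(B).
$$
Both $R$ and $R\triangle B$ are uniform on $\mathcal A_k$, so $\max_{B\in\mathcal A_k}\omega(B)\le2E_R\,\omega(R)$. Every fixed event has expected width at most $2\,\mathrm{err}$. Take expectations and let $k\to\infty$. ∎

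**Corollary 14.** *Under Assumption 1, every e-valid 2-monotone predictor satisfies*
$$
n\,\mathrm{err}^2\,\beta(280\,\mathrm{err})\ge\frac1{3600}.
$$

**Proof.** Lemma 13 gives $\Delta\le5\,\mathrm{err}$. Apply Theorem 12. ∎

## 5 Illustration of the separation

Let $P_d$ be the law under which $X$ is uniform on the torus $(\mathbb R/\mathbb Z)^d$ and $Y$, on the same torus, has conditional density
$$
1+\frac1{2d}\sum_{l=1}^d\cos2\pi(y^l-x^l).
$$
Let $P_\infty$ be the law under which $X=(X^1,X^2,\dots)$ is a sequence of independent fair signs and $Y\in(0,1]$. The conditional density of $Y$ is $1+x^l/2$ on the left half of $(1/(l+1),1/l]$, and $1-x^l/2$ on the right half.

**Theorem 15.** *There are absolute constants $C,c>0$ for which the following hold.*

*(i) At each $P_d$, and at $P_\infty$, some e-valid predictor has $\mathrm{err}\le C\sqrt{\log N/n}$.*

*(ii) At $P_d$, the smallest error of an e-valid belief function is of exact order $n^{-2/(d+4)}$, with constants depending on $d$. The same is true among all e-valid 2-monotone predictors.*

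*(iii) At $P_\infty$, every e-valid predictor has $\Delta\ge5c(\log N)^{-3}$. Every e-valid 2-monotone predictor has $\mathrm{err}\ge c(\log N)^{-3}$.*

**Proof.** For (i), use the true conditional density as the working model. Then $\kappa\le3$ and $\eta=0$, and Corollary 7 applies.

For (iii), take the $2^m$ events formed by choosing one half of each of the first $m$ intervals. Averaging over these choices gives
$$
\varrho^2(x,x')=\sum_{l=1}^m\frac{1\{x^l\ne x'^l\}}{4l^2(l+1)^2}\ge\frac{\#\{l\le m:x^l\ne x'^l\}}{16m^4}.
$$
By Hoeffding's inequality, $\beta(1/(64m^3))\le e^{-m/8}$. With $m=\lceil8\log(144n)\rceil$, Theorem 12 rules out $56\Delta\le1/(64m^3)$. This proves the first claim, and Lemma 13 gives the second.

For the lower bound in (ii), take the $2d$ events $\{y^l\in[-1/4,1/4]\}$ and $\{y^l\in[0,1/2]\}$. Their conditional probabilities are
$$
\frac12+\frac{\cos2\pi x^l}{2\pi d}\qquad\text{and}\qquad\frac12+\frac{\sin2\pi x^l}{2\pi d}.
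$$
Thus $\varrho$ is equivalent to distance on the torus, and $\beta(t)\le C_dt^{d/2}$. Corollary 14 gives $n\,\mathrm{err}^{2+d/2}\ge c_d$.

It remains to attain this rate with a belief function. Let $k_h$ be the wrapped Gaussian density of scale $h=n^{-1/(d+4)}$. For $i,j\le N$, put
$$
K_{ij}=\frac{k_h(x_i-x_j)}N,\quad s_i=\sum_jK_{ij},\quad K'_{ij}=\frac{K_{ij}}{(s_i\vee1)(s_j\vee1)},\quad t_i=1-\sum_jK'_{ij}\ge0.
$$
The matrix $W=K'+tt^\top/\sum_it_i$ is symmetric, stochastic, and positive semidefinite. Assign mass $W_{Nj}$ to $\{y_j\}$ for $j\le n$, and mass $W_{NN}$ to $\mathbb Y$.

Validity follows from a spectral argument of the kind used by Friedland and Karlin (1975). For a positive vector $v$, let $\Lambda$ be diagonal with entries $v_i/(Wv)_i$. The nonnegative matrix $\Lambda W$ fixes $v$, so its spectral radius is 1. Therefore $W^{1/2}\Lambda W^{1/2}\preceq I$. Evaluating this at the vector of ones, which $W^{1/2}$ fixes, gives $\sum_iv_i/(Wv)_i\le N$. Letting $v_i\downarrow1_B(y_i)$ proves (7) for this predictor and $g=1_B$, and hence e-validity.

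For the error, $\sum_{i,j}(K_{ij}-K'_{ij})\le2\sum_i(s_i-1)_+$, so that $\sum_{i,j}|W_{ij}-K_{ij}|\le5\sum_i|s_i-1|$. By exchangeability,
$$
E\sum_j|W_{Nj}-K_{Nj}|\le5E|s_N-1|=O\{(nh^d)^{-1/2}\}.
$$
Also $K_{NN}=O\{(nh^d)^{-1}\}$. Given $X$, the kernel average $\sum_{j\le n}K_{Nj}1_B(Y_j)$ estimates $P(B\mid X)$ with bias $O(h^2)$ and variance $O\{(nh^d)^{-1}\}$. These bounds are uniform in $B$, because the functions $P(B\mid\cdot)$ have uniformly bounded second derivatives. The total error is $O(n^{-2/(d+4)})$. ∎

### 5.1 A consequence for pignistic transformations

Williams (2023) asks for a statistical evaluation of the passage from a credal set to a single distribution. Theorem 15 shows how much can be lost in that passage.

At $P_\infty$, every pignistic transformation $Q$ of the predictor in part (i) has error $O(\sqrt{\log N/n})$. Suppose that validity is to be restored by reporting the total variation ball around $Q$ of some data-dependent radius $T$. That ball has $\Delta\le O(\sqrt{\log N/n})+3ET$. Part (iii) then forces $ET$ to be at least of order $(\log n)^{-3}$. A single distribution with a uniform margin of error therefore cannot retain both the validity and the accuracy of the credal set. By the same theorem, neither can an outer approximation by a belief function.

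## 6 Concluding remarks

Posterior-like inference on arbitrary events is compatible with finite-sample validity, at nearly the parametric rate, when a good working model is available. What it requires is imprecision that is large in a few data-dependent directions and small on each fixed event. Belief functions cannot represent imprecision of that shape.

Several limits should be noted. The lower bounds concern e-validity, and hence calibration; whether they persist under the weaker property (2) is not settled here. They also concern accuracy over all events, and do not exclude fast belief functions for a restricted class such as half-lines. The constants in Theorem 6 have not been optimized. Finally, evaluating the envelopes of (6) is a nonconvex problem, and no efficient algorithm is claimed. A tractable outer approximation with the same rate would be valuable, and Corollary 14 shows that it must be sought outside the 2-monotone class.

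## Appendix

**Proof of Theorem 6.** Write $a\lesssim b$ for $a\le C\kappa^Cb$ with an absolute constant $C$. Put $L=\min\{\kappa^2,1/\tau\}$, and let $\mu$ be the law of $X$. Dividing $r(x,y)$ by $\int r(x',y)\mu(dx')$, and absorbing this factor into $\lambda$, changes neither $\widehat P$ nor the predictor. It may therefore be assumed that
$$
\kappa^{-1}\le r\le\kappa,\qquad \int r(x,y)\,\mu(dx)=1\quad\text{for every }y. \tag{9}
$$

*Step 1: a class that approximates all self-consistent weights.* Let $\mathcal H$ consist of the functions $\sum_{j\le n}\gamma_jr(\cdot,Y_j)$ with $\gamma_j\ge0$ and $\sum_j\gamma_j\le\kappa^5$. Write $[t]_1^L$ for $t$ clipped to $[1,L]$. Let $\Psi$ consist of the functions
$$
\psi(x)=1\Big/\left[\frac{a(x)}{b(x)\vee1}+c\,\{1-b(x)\}_+\right]_1^L,\qquad a,b\in\mathcal H,\quad c\in[0,\kappa^5]. \tag{10}
$$
As a function of $(a,b,c)\in[0,\kappa^6]^3$, the right side has Lipschitz constant $\lesssim1$.

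Take any candidate response $y_N$ and any solution $(\phi,v)$ of (5), and put $\ell=\min_iu(X_i)\ge\tau$. For all $x,x'$, one has $w_j(x)\le\kappa w_j(x')$, and hence $p_j(x)\le\kappa^2p_j(x')$. The vectors $p(x)$, $\pi$, and $q(x)$ are all convex combinations of values of $p(\cdot)$. Any two of them are therefore within a factor $\kappa^2$ in each coordinate. Consequently
$$
1\le u(X_i)/\ell\le L,\qquad \sum_jp_j(x)v_j\le\kappa^2\ell,\qquad \sum_j\pi_jv_j\le\kappa^2\ell.
$$
The first bound gives $w_j(x)\le\kappa\phi_j/\sum_i\phi_i\le\kappa^3/N$, so $s\le\kappa^3$. Now set
$$
a=\ell^{-1}\sum_{j\le n}v_jw_j,\qquad b=\sum_{j\le n}w_j,\qquad c=\ell^{-1}\sum_{j\le N}\pi_jv_j.
$$
The functions $a$ and $b$ are nonnegative combinations of the $r(\cdot,Y_j)$, and both are bounded by $\kappa^5$. By (9), their coefficient sums equal their $\mu$-integrals, so $a,b\in\mathcal H$.

If the terms $j=N$ were restored to $a$ and $b$, the expression inside the brackets in (10) would equal $u/\ell$, by (3). Each omitted term is at most $\kappa^3/(N\tau)$. The resulting $\psi\in\Psi$ thus satisfies
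$$
\max_{i\le N}|\psi(X_i)-\ell\phi_i|\lesssim\frac1{n\tau}. \tag{11}
$$

*Step 2: reduction to an empirical process.* By maximal coupling, construct iid triples $(X_j,Y_j,Y_j')$, $j\le n$, independent of $X$, such that $Y_j'$ has conditional law $\widehat P(\cdot\mid X_j)$ and $P(Y_j\ne Y_j')=\eta$. Let $P'$ be the law of $(X_j,Y_j')$, and let $P_n'$ be the empirical law of these pairs.

Fix an event $B$. For $\psi\in\Psi$, $A\in\{B,\mathbb Y\}$, and $j\le n$, define
$$
m_\psi(y)=\int\psi(x)r(x,y)\,\mu(dx)\in[1/L,1],
$$
$$
f_{\psi,A}(x,y)=\frac{\psi(x)\,r(X,y)\,1_A(y)}{m_\psi(y)},\qquad f_{\psi,j}(x,y)=\psi(x)\,r(x,Y_j).
$$
Integration gives $P'f_{\psi,A}=\widehat P(A\mid X)$ and $P'f_{\psi,j}=m_\psi(Y_j)$. Let $\mathcal F$ be the class of all these functions, and put $\Xi=\sup_{f\in\mathcal F}|P_n'f-P'f|$.

For the weights of Step 1,
$$
W(A):=\sum_{j\le N}w_j(X)1_A(y_j)=\frac1N\sum_{j\le N}\frac{\ell\phi_j\,r(X,y_j)\,1_A(y_j)}{N^{-1}\sum_{i\le N}\ell\phi_i\,r(X_i,y_j)}.
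$$
The term $j=N$ is at most $\kappa^3/N$. For $j\le n$, (11) shows that the denominator differs from $m_\psi(Y_j)$ by $\lesssim\Xi+1/(n\tau)$, and both quantities are at least $\kappa^{-3}$. Therefore
$$
\Big|W(A)-\frac1n\sum_{j\le n}f_{\psi,A}(X_j,Y_j)\Big|\lesssim\Xi+\frac1{n\tau}.
$$
Replacing each $Y_j$ by $Y_j'$ in the argument of $f_{\psi,A}$ changes this average by at most
$$
U=\frac Ln\sum_{j\le n}\{r(X,Y_j)+r(X,Y_j')\}\,1\{Y_j\ne Y_j'\}.
$$
By (9) and the independence of $X$, $EU=2L\eta$. It follows that
$$
|W(A)-\widehat P(A\mid X)|\le U+C\kappa^C\{\Xi+1/(n\tau)\}.
$$
The right side does not depend on $y_N$, $\phi$, or $v$.

By (3) and (6), each corresponding $Q\in\mathscr C_\tau$ satisfies $|Q(B)-W(B)|\le\tau+|W(\mathbb Y)-1|$. Hence
$$
E\sup_{Q\in\mathscr C_\tau}|Q(B)-P(B\mid X)|\le\tau+(4L+1)\eta+C\kappa^C\Big(E\Xi+\frac1{n\tau}\Big). \tag{12}
$$

*Step 3: bounding $E\Xi$.* Condition on $X$, and take an independent copy of the $n$ triples. Define $\mathcal H^*$ and $\mathcal F^*\supseteq\mathcal F$ as above, using the $2n$ responses $Y_j$ from both samples. These classes are unchanged when a triple is swapped with its copy. The usual symmetrization therefore applies and gives, with independent fair signs $\sigma_i$,
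$$
E\Xi\le2E\sup_{f\in\mathcal F^*}\Big|\frac1n\sum_{i\le n}\sigma_if(X_i,Y_i')\Big|.
$$

Every $f\in\mathcal F^*$ has the form $\psi(x)k(x,y)/m(y)$, where:

- $\psi$ is given by (10), with $a,b\in\mathcal H^*$ and $c\in[0,\kappa^5]$;
- $k$ belongs to a set of at most $2n+3$ functions with values in $[0,\kappa]$, taken to include zero;
- $m$ belongs to $\mathcal M=\{\int h(x)r(x,\cdot)\,\mu(dx):1/L\le h\le1\}$, which contains the constant 1.

Enlarge the class to all functions of this form. It then contains zero, so the absolute value can be removed at the cost of a factor 2. Each member is one fixed function of $(a,b,c,k,m)$, with Lipschitz constant $\lesssim1$ on the box in which these arguments lie.

The vector contraction inequality (Maurer, 2016, Corollary 4) states that, for a Lipschitz function $\Phi$ and any class of vector-valued functions $h$,
$$
E\sup_h\sum_i\sigma_i\Phi(h(z_i))\le\sqrt2\,\mathrm{Lip}(\Phi)\,E\sup_h\sum_{i,l}\sigma_{il}\,h_l(z_i).
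$$
It thus suffices to bound the Rademacher average of each coordinate class, conditionally on both samples.

A family of $M$ functions bounded by $b_0$, or its convex hull, has Rademacher average at most $b_0\sqrt{2\log M/n}$. This covers the class of $k$. It covers $\mathcal H^*$, which is the convex hull of $2n+1$ functions bounded by $\kappa^6$. It also covers the constants $c$. Finally,
$$
E\sup_{m\in\mathcal M}\frac1n\sum_i\sigma_im(Y_i')\le\int E\Big|\frac1n\sum_i\sigma_ir(x,Y_i')\Big|\,\mu(dx)\le\frac\kappa{\sqrt n}.
$$
Hence $E\Xi\lesssim\sqrt{\log N/n}$, uniformly in $B$. Substituting into (12), and using $4L+1\le5L$, completes the proof. ∎
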